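# Explicit Threshold Rules for Independent and Collaborative Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clearing system of Lu, Lewis and Pender, in which flexible Type-I servers serve each job either alone or together with one of a limited number of Type-II servers. For exponential service times and linear holding costs, they showed that optimal thresholds exist and approximated them.

We strengthen this result in three ways. First, with exponential service times, the threshold structure holds on the whole parameter space for every non-decreasing queue cost. Second, for convex queue costs, we reduce the optimal decision to a closed-form inequality outside two specified regions.

Third, we allow both service times to have arbitrary continuous distributions with increasing failure rate. Here the queue cost is convex, waiting upstream is at least as costly as waiting for a Type-II server, and we optimize over policies that always use an available Type-II server. An explicit index rule of threshold type is then optimal. For linear costs, the condition on the two waiting costs cannot be weakened.

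## 1 Introduction

A nurse practitioner can treat a patient alone or wait for a physician to join the visit. A technician can work by hand or wait for a shared machine. In both cases a server who waits is unavailable to the jobs still in line, so the choice affects the whole system.

Lu, Lewis and Pender [1] model this choice as a clearing system. They prove that the optimal decision is of threshold type in the queue length and monotone in the number of jobs at the collaborative station. They also approximate the thresholds by the zeros of affine functions. Their work leaves three questions open:

- Does the threshold structure depend on the queue cost being linear?
- Can the thresholds be found exactly?
- Does the structure survive when service times are not exponential?

Theorem 3.1 answers the first question. Any non-decreasing queue cost will do, for all rates, station costs and numbers of servers.

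Theorem 3.2 addresses the second for convex queue costs. It gives the entire optimal policy in closed form in each of these situations:

- There are as many Type-II servers as Type-I servers.
- Independent service is the cheaper mode.
- Collaboration is the faster mode, and waiting upstream costs at least as much as waiting for a Type-II server.

In the first two situations, [1] locates the finite thresholds within a window that grows with the number of servers. In the third it gives a one-sided bound, which is exact under additional conditions.

Theorem 4.1, our main extension, addresses the third question. Both service times may have any continuous distribution with increasing failure rate (IFR), such as an Erlang or uniform distribution. We assume a convex queue cost and the same ordering of the waiting costs as above. Among policies that always use an available Type-II server, we find an optimal rule explicitly and show that it is of threshold type. Proposition 4.2 shows that threshold structure can fail whenever a linear upstream cost is the smaller of the two waiting costs.

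### 1.1 Operational implications

- **Congestion penalties.** With exponential service times, threshold policies remain optimal under overflow charges and other nonlinear penalties on the backlog.
- **Exact decisions.** Where Theorem 3.2 applies, a finite sum replaces the dynamic program with no approximation error.
- **Elapsed service times.** Under the assumptions of Theorem 4.1, waiting for a Type-II server becomes more attractive as the services in progress grow older. Once the rule sends one job to wait, it chooses collaboration for all remaining jobs.

### 1.2 Organization of paper

Section 2 reviews related work. Section 3 describes the model and treats exponential service times, and Section 4 treats IFR service times. Section 5 gives examples and Section 6 concludes. The supporting results are proved in the Appendix.

## 2 Literature Review

The closest work is [1]. We take from it the model, the value difference $D$, its boundary values and the recursion (3.2). The linear parts of our exact formulas appear there as approximations or bounds. The monotonicity statements in Proposition 3.3 are proved there for linear costs. Our proof of monotonicity in the station count is different.

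Clearing problems on non-identical parallel processors are the nearest classical relatives. Agrawala et al. [2] find explicit thresholds that minimize flow time on exponential processors. Kumar and Walrand [3] relate socially and individually optimal policies. Righter and Xu [4] and Xu [5] prove the individually optimal policy socially optimal for IFR processors.

These papers supply an idea that we use: under IFR service times, an option that has been declined stays unattractive. When the two waiting costs are equal, our index is essentially the expected wait of the last job, as in that literature. When they differ, it also contains the benefit of releasing a Type-I server. This benefit depends on the other independent services, and we handle it by a separate comparison in Section 4.2.

Comparing an action with a fixed continuation, on a region that the process cannot leave, is the idea behind the monotone case of optimal stopping [6]. Models with external arrivals require other methods; see Lin and Kumar [7] and Wang et al. [8] for the slow-server problem. We do not consider arrivals.

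## 3 Problem Description and Main Results

There are $C_1$ Type-I servers and $C_2\ge 1$ Type-II servers. At most $C_1$ Type-II servers can be used at once, so we assume $C_2\le C_1$. Finitely many jobs are present initially and no others arrive.

A Type-I server that becomes free immediately takes the next job from the queue, if there is one, and stays with it until completion. It either serves the job independently at Station 1 or takes it to Station 2. There the pair waits in order of arrival for a Type-II server. A Type-II server that becomes free goes to the first waiting pair, if any, before the next decision is made.

Services are non-preemptive, and their durations are independent with mean $1/\mu_j$ at Station $j$. In this section they are exponential.

Each job at Station $j$, waiting or in service, costs $h_j\ge0$ per unit time. A queue of $i$ jobs costs $H(i)$ per unit time, where $H$ is non-decreasing and $H(i)=0$ for $i\le0$. The model of [1] has $H(i)=h_0i$. The objective is to minimize the expected total cost. Write

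$$b=\frac{h_1}{\mu_1}-\frac{h_2}{\mu_2},\qquad c=\frac1{C_1}\Big(\frac1{\mu_1}-\frac1{\mu_2}\Big),\qquad s=C_2\mu_2,\qquad \tilde H(i)=H(i)-h_2\,i^+ .$$

In the *decision state* $(i,\ell)$, a server has just taken a job and $i$ jobs remain in the queue. Of the other jobs, $\ell$ are at Station 2 and $C_1-1-\ell$ are at Station 1.

Let $v_i(\ell)$ be the optimal cost with $i$ jobs in the queue, $\ell$ at Station 2 and $C_1-\ell$ at Station 1. Put

$$d_\ell=(C_1-\ell)\mu_1+\min\{\ell,C_2\}\mu_2,\qquad r_\ell=\frac{\min\{\ell,C_2\}\mu_2}{d_\ell},\qquad \underline v_i(\ell)=\min\{v_i(\ell),v_i(\ell+1)\}.$$

For $i\ge1$ the optimality equations are

$$v_i(\ell)=\frac{H(i)+(C_1-\ell)h_1+\ell h_2}{d_\ell}+(1-r_\ell)\,\underline v_{i-1}(\ell)+r_\ell\,\underline v_{i-1}(\ell-1).$$

Throughout, terms with coefficient zero are omitted. For $0\le\ell<C_1$, let $D_i(\ell)=v_i(\ell)-v_i(\ell+1)$. The policy $\pi^*$ that collaborates at $(i,\ell)$ exactly when $D_i(\ell)>0$ is optimal.

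With an empty queue, the decision affects only the current job, so

$$D_0(\ell)=\frac{h_1}{\mu_1}-\frac{\max\{\ell+1,C_2\}\,h_2}{s}.\tag{3.1}$$

Subtracting adjacent optimality equations, as in [1, Lemma A.1], gives

$$D_i(\ell)=p_\ell\, g_i(\ell)+q_\ell\,\hat D_{i-1}(\ell)+r_\ell\,\hat D_{i-1}(\ell-1),\qquad i\ge1.\tag{3.2}$$

Here $q_\ell=1-r_{\ell+1}$, $p_\ell=1-q_\ell-r_\ell$, and

$$\hat D_i(\ell)=\underline v_i(\ell)-\underline v_i(\ell+1)=\min\{D_i(\ell),0\}+D_i(\ell+1)^+ .$$

Explicitly,

$$p_\ell=\frac{C_1\mu_1\mu_2}{d_\ell d_{\ell+1}},\qquad g_i(\ell)=b+cH(i)\qquad(\ell<C_2),$$

$$p_\ell=\frac{C_2\mu_1\mu_2}{d_\ell d_{\ell+1}},\qquad g_i(\ell)=\frac{h_1-h_2}{\mu_1}-\frac{C_1h_2+H(i)}{s}\qquad(\ell\ge C_2).$$

### 3.1 Main results

**Theorem 3.1.** *Suppose service times are exponential and $H$ is non-decreasing.*

1. *If $b>0$, there are thresholds $T(\ell)\in\{0,1,\dots,\infty\}$, non-increasing in $\ell$, such that $\pi^*$ collaborates exactly when $i<T(\ell)$. If $\ell<C_2$ and $\mu_1\le\mu_2$, then $T(\ell)=\infty$. Otherwise $T(\ell)$ is finite whenever $H$ is unbounded.*
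2. *If $b\le0$, there are thresholds $\tilde T(\ell)$, non-decreasing in $\ell$, such that $\pi^*$ collaborates exactly when $i\ge\tilde T(\ell)$. If $\ell<C_2$ and $\mu_1<\mu_2$, then $\tilde T(\ell)$ is finite whenever $H$ is unbounded. If $\ell\ge C_2$ or $\mu_1\ge\mu_2$, then $\tilde T(\ell)=\infty$.*

*Proof.* Everything except finiteness follows from Proposition 3.3 and $D_0(\ell)\le b$. Let $H$ be unbounded. In the cases of Statement 1 where finiteness is claimed, $g_i(\ell)\to-\infty$. The other terms of (3.2) are bounded above by Proposition 3.3, so $D_i(\ell)\to-\infty$. Statement 2 is symmetric. ∎

For linear $H$, this recovers the threshold structure and diagonal monotonicity of [1, Theorems 3.1–3.4]. The next definition lets us identify the thresholds.

**Definition 3.1.** Given $\theta>0$ and $0<\gamma\le1$, let $\rho_j=\theta+\gamma j$. For $k\ge1$, set $\Lambda_k(i)=0$ if $i\le0$. For $i\ge1$, set

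$$\Lambda_k(i)=i+1-\rho_k+\sum_{j=1}^k a_{kj}\Big(1-\frac j{\rho_j}\Big)^{i+1},$$

where

$$a_{kj}=\frac{\rho_k}{j}\binom{k-1}{j-1}\Big(-\frac{\gamma j}{\theta}\Big)^{j-1}\Big(\frac{\rho_j}{\theta}\Big)^{k-j}.$$

For a function $f$ that vanishes on the non-positive integers, let

$$\Lambda_k^f(i)=\sum_{u=0}^{i-1}\big(f(u+1)-2f(u)+f(u-1)\big)\,\Lambda_k(i-u).$$

For linear costs, $\Lambda_k^H=h_0\Lambda_k$ and $\Lambda_k^{\tilde H}=(h_0-h_2)\Lambda_k$.

**Theorem 3.2.** *Suppose service times are exponential and $H$ is non-decreasing and convex. Consider a decision state $(i,\ell)$.*

1. *If $\ell\ge C_2$ and $H(1)\ge h_2$, take $\theta=C_2\mu_2/\mu_1$ and $\gamma=1$. Then $\pi^*$ collaborates if and only if*
$$\frac{h_1}{\mu_1}-\frac{h_2(i+\ell+1)+\Lambda^{\tilde H}_{C_1-\ell}(i)}{C_2\mu_2}>0 .$$
2. *If $\ell<C_2$ and $\mu_1<\mu_2$, take $\theta=C_1\mu_1/\mu_2$ and $\gamma=1-\mu_1/\mu_2$. Then $\pi^*$ collaborates if and only if*
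$$b+c\,\Lambda^H_{\ell+1}(i)>0 .$$
3. *If $C_2=C_1$ and $\mu_1>\mu_2$, take $\theta=C_1\mu_2/\mu_1$ and $\gamma=1-\mu_2/\mu_1$. Then $\pi^*$ collaborates if and only if*
$$b+c\,\Lambda^H_{C_1-\ell}(i)>0 .$$

*Proof.* The $\Lambda$ terms are non-negative by Lemma 3.4. Thus the inequalities in Statements 1 and 3 never hold if $b\le0$, and the one in Statement 2 always holds if $b>0$. This agrees with Theorem 3.1. Proposition 3.5 covers the remaining cases. ∎

If $\ell<C_2$ and $\mu_1=\mu_2$, Theorem 3.1 shows that $\pi^*$ collaborates exactly when $b>0$. For convex $H$, only two regions are left without a formula, both with $b>0$:

- $\ell\ge C_2$ and $H(1)<h_2$;
- $\ell<C_2<C_1$ and $\mu_1>\mu_2$.

### 3.2 Supporting results

These results are proved in Appendix A.1.

**Proposition 3.3.** *Let $H$ be non-decreasing.*

1. *If $\mu_1\ge\mu_2$, then $D_i(\ell)$ is non-increasing in $i$ and in $\ell$.*
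2. *If $\mu_1\le\mu_2$ and $b>0$, then $D_i(\ell)>0$ for $\ell<C_2$. On $\ell\ge C_2$, it is non-increasing in $i$ and in $\ell$.*
3. *If $\mu_1<\mu_2$ and $b\le0$, then $D_i(\ell)\le0$ for $\ell\ge C_2$. On $\ell<C_2$, it is non-decreasing in $i$ and non-increasing in $\ell$.*

**Lemma 3.4.** *Let $1\le k\le n$, where $n(1-\gamma)\le\theta$. Put*

$$\bar p_k=\frac{\theta}{\rho_k\rho_{k-1}},\qquad \bar q_k=\frac{k-1}{\rho_{k-1}},\qquad \bar r_k=1-\frac k{\rho_k},$$

*which sum to one. Let $f$ be convex on the integers and vanish on the non-positive integers. Then, for $i\ge1$,*

$$\Lambda^f_k(i)=\bar p_kf(i)+\bar q_k\Lambda^f_{k-1}(i-1)+\bar r_k\Lambda^f_k(i-1).\tag{3.3}$$

*Moreover, $\Lambda^f_k(i)\ge\Lambda^f_k(i-1)\ge0$, and $\Lambda^f_k(i)\ge\Lambda^f_{k-1}(i-1)$ if $k\ge2$.*

**Proposition 3.5.** *Consider Statement 1 or 3 of Theorem 3.2 with $b>0$, or Statement 2 with $b\le0$. Then $D_i(\ell)$ has the same sign as the left-hand side of the inequality in that statement.*

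## 4 Non-Exponential Service Times

Suppose now that $C_2<C_1$ and that service times at Station $j$ have a continuous distribution $G_j$ on $(0,\infty)$. Recall that $G_j$ is IFR if the remaining service time is stochastically non-increasing in the elapsed service time, which we call the *age*.

A policy is *work-conserving* if it collaborates whenever a Type-II server is available. It may otherwise be randomized and depend on the whole history. For exponential service times with $\mu_1\le\mu_2$ and $b>0$, Theorem 3.1 shows that this restriction costs nothing. For general distributions we impose it.

A work-conserving policy has a choice only in states $x=(i,\ell,\mathbf a)$ with $\ell\ge C_2$, where $\mathbf a$ lists the ages of the services in progress. Fix such a state at time $0$. The number of jobs that have not started service, including the current one, is

$$w=i+\ell+1-C_2 .$$

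Imagine that each Type-II server finishes its present service and then performs new services back to back forever. Let $\tau_1<\tau_2<\cdots$ be the completion times of these servers, merged. Let $N(u)$ count the $\tau_j\le u$ together with the completions by time $u$ of the independent services now in progress. With $\varphi(j)=\tilde H(j)-\tilde H(j-1)$, define the index

$$\Psi(x)=h_2\,\mathbb E\tau_w+\int_0^\infty G_1(u)\,\mathbb E\,\varphi\big(i-N(u)\big)\,du.\tag{4.1}$$

No optimization enters this definition. For linear costs it reads

$$\Psi(x)=h_2\,\mathbb E\tau_w+(h_0-h_2)\,\mathbb E(\zeta-X)^+ ,$$

where $\zeta$ is the $i$th point of $N$ (zero if $i=0$) and $X\sim G_1$ is independent of $N$.

**Theorem 4.1.** *Suppose $G_1$ and $G_2$ are continuous and IFR, $H$ is convex, and $H(1)\ge h_2$.*

1. *Among work-conserving policies, it is optimal to collaborate in state $x$ if $\Psi(x)<b$ and to serve independently otherwise.*
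2. *For fixed $(\ell,\mathbf a)$, this rule collaborates exactly when $i$ is below a threshold, which is finite if $h_2>0$. The threshold is non-decreasing in every age. It does not increase when an independent service in progress is replaced by a waiting pair.*
3. *Once the rule sends a job to wait at Station 2, it collaborates at every later decision.*

The cost condition is sharp, as we prove in Section 5.2.

**Proposition 4.2.** *Let $H(i)=h_0i$ with $0\le h_0<h_2$. There is an instance with continuous IFR service times, $\mu_1<\mu_2$ and $b>0$ in which, for one fixed $(\ell,\mathbf a)$, collaboration is strictly optimal at $i=1$ and $i=3$ and independent service is strictly optimal at $i=2$. This holds with or without the restriction to work-conserving policies.*

### 4.1 Preliminary results

Assume the hypotheses of Theorem 4.1. We describe a policy by the times at which it starts independent services. Let $X_1,X_2,\ldots\sim G_1$ be the durations of these services, in order of starting. They are independent of each other and of $N$.

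A *schedule* is a sequence $\mathbf t=(t_1\le t_2\le\cdots)$ of random times in $[0,\infty]$ such that $\mathbb E[t_m;\,t_m<\infty]<\infty$ and $t_m$ is a stopping time of a filtration $\mathcal F^m$. This filtration is generated by:

- an independent randomization variable;
- the points of $N$, with their servers, as they occur;
- the times $t_j$ and $t_j+X_j$ for $j<m$, as they occur.

The *eager policy* is the work-conserving policy that serves independently whenever it has a choice. Let $e_m$ be its $m$th independent start, with $e_m=\infty$ if there is none. Thus $e_1=0$, and $e_m=\infty$ for $m>i+1$. A schedule is *admissible* if $t_m\ge e_m$ for all $m$. It need not come from a policy.

For an admissible schedule, let $M\le i+1$ be the number of finite $t_m$. Define

$$N^{\mathbf t}(u)=N(u)+\sum_m\mathbb I\{t_m+X_m\le u\},$$

$$J(\mathbf t)=bM+h_2\Big(\sum_{m\le M}t_m+\sum_{j\le w-M}\tau_j\Big)+\int_0^\infty\tilde H\big(i-N^{\mathbf t}(u)\big)\,du.\tag{4.2}$$

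**Lemma 4.3.** *The independent starts of a work-conserving policy form an admissible schedule $\mathbf t$. The expected cost of the policy is $\mathbb EJ(\mathbf t)$ plus a constant that depends only on $x$.*

For $1\le n\le i+1$ and a counting function $N'$, put

$$\psi_n(t,X,N')=h_2(\tau_{w-n+1}-t)+\int_{t+X}^\infty\varphi\big(i-N'(u)\big)\,du.$$

By (4.2), appending an $m$th start $t_m$ to $t_1,\dots,t_{m-1}$ lowers $J$ by

$$\psi_m\Big(t_m,\;X_m,\;N+\sum_{j<m}\mathbb I\{t_j+X_j\le\cdot\}\Big)-b.\tag{4.3}$$

We compare this with the situation in which $n$ independent services all start at time $0$. Let

$$\Psi_n=\mathbb E\,\psi_n\Big(0,\;X_n,\;N+\sum_{j<n}\mathbb I\{X_j\le\cdot\}\Big),$$

so that $\Psi_1=\Psi(x)$.

**Lemma 4.4.** *Let $\mathbf t$ be a schedule, let $1\le m\le n\le i+1$, and put*

$$N^*=N+\sum_{j<m}\mathbb I\{t_j+X_j\le\cdot\}+\sum_{m<j\le n}\mathbb I\{X_j\le\cdot\}.$$

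*Then, on $\{t_m<\infty\}$,*

$$\mathbb E\big[\psi_n(t_m,X_m,N^*)\mid\mathcal F^m_{t_m}\big]\le\Psi_n .$$

Both lemmas are proved in Appendix A.2.

### 4.2 Optimality of the index rule

*Proof of Statement 2 in Theorem 4.1.* The function $\varphi$ is non-negative and non-decreasing on the integers. Hence $\Psi$ is non-decreasing in $i$. It tends to infinity with $i$ if $h_2>0$.

Increasing an age makes the corresponding points of $N$ stochastically earlier, which cannot increase $\Psi$. Replacing an independent service by a waiting pair increases $w$ and removes a point of $N$, which cannot decrease $\Psi$. ∎

*Proof of Statement 3 in Theorem 4.1.* Suppose $\Psi(x)<b$, and follow the policy that always collaborates. Let $t$ be the time of any given later decision and $x'$ the state at that time. By (4.1),

$$\Psi(x')=\mathbb E[\psi_1(t,X_1,N)\mid\mathcal F^1_t].$$

Lemma 4.4, applied to the schedule $(t,\infty,\infty,\dots)$, gives $\Psi(x')\le\Psi(x)<b$. So the index rule agrees with this policy at every decision. ∎

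*Proof of Statement 1 in Theorem 4.1.* We show by induction on $i$ that the schedule of the index rule minimizes $\mathbb EJ$ over all admissible schedules. This suffices by Lemma 4.3.

Let $\mathbf t$ be admissible. The numbers $\Psi_n$ are non-increasing in $n$. By (4.3) and Lemma 4.4 with $n=m$, the $m$th start lowers $\mathbb EJ$ by at most

$$(\Psi_m-b)\,\mathbb P(t_m<\infty).\tag{4.4}$$

If $\Psi_1<b$, the schedule with no starts is therefore optimal. By Statement 3, it is the schedule of the index rule.

Suppose now that $\Psi_1\ge b$. Let $n$ be the largest integer at most $i+1$ with $\Psi_n\ge b$.

**Step 1: at most $n$ starts are needed.** By (4.4), setting $t_m=\infty$ for all $m>n$ does not increase $\mathbb EJ$. Assume this has been done.

**Step 2: the first start can be moved to time $0$.** Let $\mathbf t'=(0,t_2,t_3,\dots)$. Under $\mathbf t'$, the duration $X_1$ is observed no later than under $\mathbf t$. Also $t_1$ remains observable, since it is a stopping time of $\mathcal F^1$. The filtrations of $\mathbf t'$ thus contain those of $\mathbf t$, and $\mathbf t'$ is an admissible schedule.

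The change is not a pathwise improvement. On $\{t_1=\infty\}$ it pays for a service that $\mathbf t$ never starts. To compare expectations, define

$$\bar N=N+\sum_{j=2}^n\mathbb I\{X_j\le\cdot\},\qquad \bar\psi(t)=\psi_n(t,X_1,\bar N).$$

Let $N^-=N+\sum_{j\ge2}\mathbb I\{t_j+X_j\le\cdot\}$. By Step 1, $N^-\le\bar N$. On $\{t_1<\infty\}$, therefore,

$$J(\mathbf t)-J(\mathbf t')=h_2t_1+\int_{X_1}^{t_1+X_1}\varphi\big(i-N^-(u)\big)\,du\ \ge\ \bar\psi(0)-\bar\psi(t_1).$$

On $\{t_1=\infty\}$,

$$J(\mathbf t)-J(\mathbf t')=\psi_1(0,X_1,N)-b\ \ge\ \bar\psi(0)-b.$$

By symmetry, $\mathbb E\bar\psi(0)=\Psi_n$. Lemma 4.4 with $m=1$ gives $\mathbb E[\bar\psi(t_1);\,t_1<\infty]\le\Psi_n\mathbb P(t_1<\infty)$. Hence

$$\mathbb EJ(\mathbf t)-\mathbb EJ(\mathbf t')\ \ge\ (\Psi_n-b)\,\mathbb P(t_1=\infty)\ \ge\ 0.$$

**Step 3: induction.** The schedule $\mathbf t'$, the index rule and the eager policy all start one independent service at time $0$ and no other before $e_2$, the next time a choice arises. On $\{e_2=\infty\}$ their schedules coincide. This settles the case $i=0$.

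On $\{e_2<\infty\}$, condition on the history up to $e_2$. Let $x'$ be the decision state then, which has a queue shorter than $i$. If $A$ of the $\tau_j$ lie in $[0,e_2]$, then $x'$ has $w-1-A$ unstarted jobs, and its Type-II completion times are $\tau_{A+j}-e_2$.

The eager starts from $x'$ are $e_{m+1}-e_2$, so $(t_{m+1}-e_2)_{m\ge1}$ is an admissible schedule from $x'$. By (4.2), $J(\mathbf t')$ equals the value of $J$ for this shifted schedule plus a quantity determined by the history. The same decomposition holds for the index rule. The induction hypothesis at $x'$ completes the proof. ∎

## 5 Numerical Examples

### 5.1 Exact and estimated thresholds

Both instances below come from [1, Section 4]. They have $C_1=4$, $C_2=2$ and linear costs.

**Example 5.1.** Let $\mu_1=1$, $\mu_2=1.5$, $h_0=h_1=2$, $h_2=1$ and $\ell=2$. Statement 1 of Theorem 3.2 says to collaborate exactly when

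$$2i-1+5(3/4)^i-(3/5)^i<6 .$$

The left-hand side is about $5.45$ at $i=2$ and $6.89$ at $i=3$. Thus $T(2)=3$, which agrees with the optimal threshold reported in [1]. The affine estimate is $4$.

**Example 5.2.** Let $\mu_1=3$, $\mu_2=3.3$, $h_0=h_1=1$, $h_2=1.22$ and $\ell=0$. Statement 2 says to collaborate exactly when

$$i-\tfrac{30}{11}\big(1-(30/41)^i\big)>4.8 .$$

The left-hand side is about $4.58$ at $i=7$ and $5.50$ at $i=8$. Thus $\tilde T(0)=8$, again as reported in [1]. The affine estimate is $5$.

### 5.2 Failure of threshold structure when upstream waiting is cheaper

*Proof of Proposition 4.2.* Scale the costs so that $h_2=1$. Take $C_1=3$ and $C_2=\ell=2$, with both collaborative services at age $0$. Let $G_2$ be uniform on $[1-\varepsilon,1+\varepsilon]$ and $G_1$ uniform on $[\frac54-\varepsilon,\frac54+\varepsilon]$. Choose $h_1$ so that

$$b=2-\tfrac38(1-h_0)\in\big[\tfrac{13}8,2\big).$$

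Up to a constant that does not depend on the policy, the expected cost equals the expected waiting cost plus $b$ times the expected number of independent services. If all later jobs collaborate, the waiting cost plus these charges takes the following values on every sample path, up to $O(\varepsilon)$.

| $i$ | Collaborate now | Serve independently now |
|---|---|---|
| 1 | $1+h_0$ | $b+h_0$ |
| 2 | $2+2h_0$ | $b+2h_0$ |
| 3 | $2+4h_0$ | $b+\frac{13}4h_0+\frac34$ |

For instance, in the last entry three jobs wait upstream until time $1$. One of them remains upstream until time $5/4$ and then waits at Station 2 until time $2$.

No further decision occurs before time $1-\varepsilon$. In every entry, the waiting cost after that time is at most $1+O(\varepsilon)<b$. A later independent service therefore cannot lower the cost, so the table gives the optimal cost of each first action up to $O(\varepsilon)$.

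The independent entry minus the collaborative entry equals $b-1$, $-\frac38(1-h_0)$ and $\frac38(1-h_0)$ for $i=1,2,3$. The claim follows for small $\varepsilon$. ∎

## 6 Conclusion

With exponential service times, the threshold structure found in [1] needs only a non-decreasing queue cost. For convex costs, the decision has a closed form outside the two regions listed after Theorem 3.2. With continuous IFR service times, convex $H$ and $H(1)\ge h_2$, the index (4.1) gives an optimal work-conserving policy of threshold type.

Two questions remain open here. The first is to find formulas in the two excluded regions. The second is to determine, for general IFR distributions, when a work-conserving policy is optimal among all policies.

## A Appendix

### A.1 Proofs of the supporting results in Subsection 3.2

For $\ell\ge C_2$ we have $r_\ell/p_\ell=d_{\ell+1}/\mu_1$, and (3.1) gives

$$D_0(\ell)-g_0(\ell)=\frac{r_\ell}{p_\ell}\cdot\frac{h_2}{s},\qquad D_0(\ell-1)-D_0(\ell)=\frac{h_2}s .\tag{A.1}$$

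For $\ell<C_2$ we have $D_0(\ell)=g_0(\ell)=b$. Consequently, for every $\ell$,

$$D_0(\ell)=p_\ell g_0(\ell)+q_\ell D_0(\ell)+r_\ell D_0(\ell-1),\qquad g_0(\ell)\le D_0(\ell)\le b.\tag{A.2}$$

*Proof of Proposition 3.3.* In each statement, let $I$ be the range of $\ell$ on which monotonicity is claimed.

**Signs.** Both sign claims hold at $i=0$, and we use induction on $i$ in (3.2).

In Statement 2, the hypothesis at $i-1$ gives $\hat D_{i-1}(j)\ge0$ for $j<C_2$. Also $g_i(\ell)\ge b>0$ for $\ell<C_2$, so $D_i(\ell)>0$.

In Statement 3, the hypothesis gives $\hat D_{i-1}(j)\le0$ for $j\ge C_2-1$. Also $g_i(\ell)\le b\le0$ for $\ell\ge C_2$, so $D_i(\ell)\le0$.

When $C_2<C_1$, it follows that $\hat D_i(C_2-1)$ equals $D_i(C_2)^+$ in Statement 2 and $\min\{D_i(C_2-1),0\}$ in Statement 3. So in all three statements, (3.2) expresses $D_i$ on $I$ as a non-decreasing function of $g_i$ and of $D_{i-1}$ on $I$.

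**Monotonicity in $i$.** In Statements 1 and 2, $g_i$ is non-increasing in $i$ on $I$. Since $D_0$ is non-increasing, $\hat D_0(j)\le D_0(j)$. Comparing (3.2) with (A.2) gives $D_1\le D_0$ on $I$.

In Statement 3, $g_i\ge b$ is non-decreasing in $i$ on $I$, and $\hat D_0(j)=b$ for $j<C_2$. Hence $D_1\ge D_0$ on $I$.

In each case the inequality extends to all $i$ by induction, since the recursion preserves order.

**Monotonicity in $\ell$.** The claim holds at $i=0$. Assume it at $i-1$, take $\ell-1,\ell\in I$, and put $\delta=\hat D_{i-1}(\ell-1)$. The hypothesis and the sign claims give

$$\hat D_{i-1}(\ell)\le D_{i-1}(\ell)\le\delta\le D_{i-1}(\ell-1)\le\hat D_{i-1}(\ell-2),$$

where an outer term is dropped if it is undefined. By (3.2),

$$D_i(\ell-1)\ge\delta+p_{\ell-1}\big(g_i(\ell-1)-\delta\big),\qquad D_i(\ell)\le\delta+p_\ell\big(g_i(\ell)-\delta\big).\tag{A.3}$$

*Case 1: Statements 1 and 2.* If $g_i(\ell-1)\ge\delta$, then

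$$D_i(\ell-1)\ge\delta\ge D_{i-1}(\ell)\ge D_i(\ell).$$

Otherwise, by (A.3), it suffices to show

$$p_{\ell-1}\big(\delta-g_i(\ell-1)\big)\le p_\ell\big(\delta-g_i(\ell)\big).\tag{A.4}$$

Here $d_{\ell-1}\ge d_{\ell+1}$. If $\ell\ne C_2$, the two values of $g_i$ agree and $p_{\ell-1}\le p_\ell$, so (A.4) holds.

If $\ell=C_2$, we are in Statement 1, and $\delta\le D_0(C_2-1)=b$. Therefore

$$0<C_1\big(\delta-g_i(C_2-1)\big)\le C_2(\delta-b)+\frac{H(i)}{\mu_2}\le C_2\big(\delta-g_i(C_2)\big).$$

Together with $d_{\ell-1}\ge d_{\ell+1}$, this gives (A.4).

*Case 2: Statement 3.* The two values of $g_i$ agree. If they are at most $\delta$, then

$$D_i(\ell)\le\delta\le D_{i-1}(\ell-1)\le D_i(\ell-1).$$

Otherwise the claim follows from (A.3) and $p_{\ell-1}\ge p_\ell$. ∎

*Proof of Lemma 3.4.* We can write

$$f(i)=\sum_{u\ge0}\big(f(u+1)-2f(u)+f(u-1)\big)(i-u)^+$$

with non-negative coefficients. It therefore suffices to treat $f(i)=i^+$, for which $\Lambda_k^f=\Lambda_k$. For this $f$, all the claimed relations hold trivially when $i\le0$.

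**The recursion.** For $i\ge-1$, let $E_k(i)=\sum_ja_{kj}\bar r_j^{\,i+1}$, with $0^0=1$. Since $\bar r_j-\bar r_k=\theta(k-j)/(\rho_j\rho_k)$, we have $a_{kj}(\bar r_j-\bar r_k)=\bar q_ka_{k-1,j}$ for $j<k$. Hence

$$E_k(i)=\bar q_kE_{k-1}(i-1)+\bar r_kE_k(i-1),\qquad i\ge0.\tag{A.5}$$

Abel's binomial identity [9] states that

$$(\alpha+\beta)^m=\sum_{u=0}^m\binom mu\,\alpha(\alpha-uz)^{u-1}(\beta+uz)^{m-u}.$$

Taking $m=k-1$, $z=\gamma/\theta$, $\alpha=-z$ and $\beta=1+z$ gives $E_k(-1)=\rho_k$.

Now $\bar q_k\rho_{k-1}+\bar r_k\rho_k=\rho_k-1$. By (A.5), $E_k(0)=\rho_k-1$, so the formula $\Lambda_k(i)=i+1-\rho_k+E_k(i)$ also holds at $i=0$. The same equality shows that

$$i+1-\rho_k=\bar p_ki+\bar q_k(i-\rho_{k-1})+\bar r_k(i-\rho_k).$$

Adding (A.5) proves (3.3).

**The inequalities.** Call a Poisson process $U$ of rate $1-\gamma$ a *slow stream*. Obtain a *fast stream* $U'$ from it by adding a point at an independent exponential time of rate $\gamma$, provided that time precedes the first point of $U$. Then $U\le U'\le U+1$. A fast stream has its first point at rate $1$ and is slow afterwards.

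Let $Z_k$ be the sum of $k$ fast streams, $n-k$ slow streams and a Poisson process of rate $\theta-n(1-\gamma)$, all independent. Put

$$V_k(i)=\mathbb E\int_0^\infty(i-Z_k(t))^+\,dt .$$

The first point of $Z_k$ occurs at rate $\rho_k$, so for $i\ge1$,

$$V_k(i)=\frac i{\rho_k}+\frac k{\rho_k}V_{k-1}(i-1)+\Big(1-\frac k{\rho_k}\Big)V_k(i-1).$$

Subtracting adjacent equations shows that $(\theta/\gamma)(V_{k-1}-V_k)$ satisfies (3.3) with $f(i)=i^+$. It vanishes at $i=0$, so it equals $\Lambda_k$. Thus

$$\Lambda_k(i)=\frac\theta\gamma\,\mathbb E\int_0^\infty\big(U'(t)-U(t)\big)\,\mathbb I\{U(t)+R(t)<i\}\,dt,$$

where $R$ is the sum of the remaining processes, $k-1$ of which are fast streams.

This expression is non-negative and non-decreasing in $i$. Passing from $(k,i)$ to $(k-1,i-1)$ lowers $R(t)$ by at most one and lowers $i$ by one. The indicator therefore cannot increase, which gives the last inequality. ∎

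*Proof of Proposition 3.5.* Let $L$ denote the left-hand side of the relevant inequality in Theorem 3.2. We put the three statements in a common form.

- In Statements 1 and 3, let $k=C_1-\ell$, $Y_i(k)=D_i(\ell)$, $B_i(k)=L$ and $\eta_i=g_i(\ell)$.
- In Statement 2, let $k=\ell+1$, $Y_i(k)=-D_i(\ell)$, $B_i(k)=-L$ and $\eta_i=-g_i(\ell)$.

The index $k$ runs from $1$ to $n$, where $n=C_1-C_2$, $C_2$ and $C_1$ in Statements 1, 2 and 3, respectively. In each case $n(1-\gamma)\le\theta$.

By Proposition 3.3, $Y_i(k)$ is non-increasing in $i$. Suppose $Y_{i-1}(k)\ge0$. The same proposition gives $D_{i-1}(\ell-1)\ge0$ in Statements 1 and 3, and $D_{i-1}(\ell+1)\le0$ in Statement 2, whenever these terms exist. Equation (3.2) then becomes

$$Y_i(k)=\bar p_k\eta_i+\bar q_kY_{i-1}(k-1)^++\bar r_kY_{i-1}(k).\tag{A.6}$$

Here $(\bar q_k,\bar r_k)$ equals $(q_\ell,r_\ell)$ in Statements 1 and 3, and $(r_\ell,q_\ell)$ in Statement 2.

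By (3.1), $B_0=Y_0$. By (3.3), together with (A.1) for the affine part in Statement 1,

$$B_i(k)=\bar p_k\eta_i+\bar q_kB_{i-1}(k-1)+\bar r_kB_{i-1}(k).\tag{A.7}$$

The inequalities of Lemma 3.4 give

$$B_i(k)\le B_{i-1}(k),\qquad B_i(k)\le B_{i-1}(k-1)\quad(\text{the latter for }k\ge2).\tag{A.8}$$

We prove by induction on $i$ that $Y_i(k)=B_i(k)$ when $B_i(k)\ge0$, and that $Y_i(k)<0$ otherwise. This holds at $i=0$. For $i\ge1$ there are three cases.

*Case 1: $B_i(k)\ge0$.* By (A.8), the values of $B_{i-1}$ in (A.7) are non-negative, so they equal those of $Y_{i-1}$. Then (A.6) gives $Y_i(k)=B_i(k)$.

*Case 2: $B_{i-1}(k)<0$.* Then $B_i(k)<0$ and $Y_i(k)\le Y_{i-1}(k)<0$.

*Case 3: $B_i(k)<0\le B_{i-1}(k)$.* The induction hypothesis gives $Y_{i-1}^+=B_{i-1}^+$ and $Y_{i-1}(k)=B_{i-1}(k)$. By (A.6)–(A.8),

$$Y_i(k)=B_i(k)+\bar q_k\max\{-B_{i-1}(k-1),0\}\le(1-\bar q_k)B_i(k)<0 .$$

This completes the induction. ∎

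### A.2 Proofs of the preliminary results in Subsection 4.1

*Proof of Lemma 4.3.* Run all policies with the same service durations for each Type-II server and the same $X_1,X_2,\dots$. Until its $m$th independent start, the history of a policy is determined by $\mathcal F^m$. Each finite $t_m$ is at most $\tau_w$. So the starts form a schedule.

**Cost.** Under a work-conserving policy, each $\tau_j$ starts a collaborative service as long as an unstarted job remains. The $w$ unstarted jobs therefore start at the times $t_1,\dots,t_M$ and $\tau_1,\dots,\tau_{w-M}$. The first $i$ points of $N^{\mathbf t}$ are actual completions, so the queue length at time $u$ is $Q(u)=(i-N^{\mathbf t}(u))^+$.

The cost rate of all waiting jobs is $\tilde H(Q(u))$ plus $h_2$ times the number of unstarted jobs. Its integral is the sum of the last two terms of (4.2).

Each new service duration is independent of the history at its start. The new services thus have expected cost $wh_2/\mu_2+b\,\mathbb EM$. The cost of the services already in progress does not depend on the policy.

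**Admissibility.** We use induction on $m$. Suppose $t_m<\infty$ and $e_j\le t_j$ for $j<m$. Let $A$ be the number of $\tau_j\le t_m$, and put $K=(A-\ell+C_2)^+$.

Initially $\ell-C_2$ pairs are waiting, so by time $t_m$ the policy has sent at least $K$ jobs to Station 2. It has also sent $m$ jobs to Station 1. Hence

$$m+K\le\min\{i+1,\;1+N^{\mathbf t}(t_m)\}.$$

By the induction hypothesis, the eager schedule $\mathbf e$ satisfies $N^{\mathbf e}(t_m)\ge N^{\mathbf t}(t_m)$. So the eager policy has taken at least $m+K$ jobs by time $t_m$.

The eager policy sends a job to Station 2 only when a Type-II server is freed and no pair is waiting. This happens at most $K$ times by $t_m$. Therefore $e_m\le t_m$. ∎

*Proof of Lemma 4.4.* Regard $\psi_n(0,X,\cdot)$ as a function of a configuration of points, in which the points of the Type-II servers determine the $\tau_j$. This function is non-decreasing in every point, because $h_2\ge0$ and $\varphi$ is non-decreasing.

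Replace each point $\sigma$ of $N^*$ by $(\sigma-t_m)^+$. The value of $\psi_n(0,X_m,\cdot)$ at this shifted configuration is at least $\psi_n(t_m,X_m,N^*)$.

Now condition on $\mathcal F^m_{t_m}$. By the strong Markov property of the age process, the remaining durations of the services in progress are independent, with the laws determined by their ages. Later Type-II services and $X_m,\dots,X_n$ are independent of these and have their original laws.

We couple the shifted configuration, server by server and job by job, with a copy of the configuration that defines $\Psi_n$.

- Consider a Type-II server with $\nu$ completions by time $t_m$. Its first $\nu$ shifted points are $0$. By the IFR property, its remaining service time is stochastically at most the $(\nu+1)$st interval of that server in the copy. That interval is the initial remaining time if $\nu=0$ and a full service time otherwise. We take all later intervals equal.
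- An independent service in progress at time $0$, or one of the new services $j<m$, has either finished or is at least as old as its counterpart in the copy. Its shifted point is therefore stochastically no later.
- For $m<j\le n$, we have $(X_j-t_m)^+\le X_j$.

Under this coupling, every shifted point is at most its counterpart in the copy. Using the same $X_m$ in both configurations and taking conditional expectations proves the lemma. ∎
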